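\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}

\newcommand{\K}{\mathbb K}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\m}{\mathfrak m}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\newcommand{\z}{\mathfrak z}
\newcommand{\fitt}{{\rm Fitt}}
\newcommand{\reg}{\mathop{\rm reg}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The structure of the Fitting module of a code and the $\alpha$-invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{minimum distance, Fitting ideal, additive code, polymatroid, generalized Hamming weights, sum-rank metric}

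\begin{abstract} Garrousian and Toh\v{a}neanu expressed the minimum distance of a linear code through the $\alpha$-invariant of a submodule of its Fitting module. We determine the Fitting module itself. For every linear or additive code over any field, we write it as an explicit direct sum of indecomposable modules, indexed by the flats of the code and their bases. Their formula then extends to additive codes, to distances relative to a subcode and, after passing to an infinite field, to all relative generalized Hamming weights. Over an algebraically closed field we also classify the sum-rank spaces in which their formula holds for every code.
\end{abstract}
\maketitle

\section{Introduction}

Let $\K$ be a field, and let $\C$ be a subspace of dimension $k\geq 1$ of $\K^{m_1}\oplus\cdots\oplus\K^{m_n}$, with generating matrix
$$G=\left[\begin{array}{c|c|c|c}G_1&G_2&\cdots&G_n\end{array}\right],$$
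where the block $G_i$ has size $k\times m_i$. We use $G$ to identify $\C$ with $\K^k$. The {\em weight} $wt(c)$ of a codeword is its number of nonzero blocks, and the {\em minimum distance} $d$ is the least weight of a nonzero codeword. We call $\C$ an {\em additive code}. The {\em linear codes} are those with $m_1=\cdots=m_n=1$.

Let $R:=\K[x_1,\ldots,x_k]$ and $\m:=\langle x_1,\ldots,x_k\rangle$. Let $V_i\subseteq R_1$ be the span of the linear forms given by the columns of $G_i$, and let $P_i:=\langle V_i\rangle$. The module $R/P_1\oplus\cdots\oplus R/P_n$ is presented by a block diagonal matrix whose blocks are rows. Its Fitting ideals are therefore
$$I_a:=\sum_{1\leq i_1<\cdots<i_a\leq n}P_{i_1}\cdots P_{i_a},$$
with $I_a=R$ for $a\leq 0$ and $I_a=0$ for $a>n$. The {\em Fitting module} of $\C$ is
$$\fitt(\C):=\bigoplus_{a=0}^n I_a/I_{a+1},$$
with the grading inherited from $R$. For a nonzero graded module $M$, let $\alpha(M)$ be the least $i$ with $M_i\neq0$.

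For linear codes, De Boer and Pellikaan \cite{DePe} read $d$ from the heights of the ideals $I_a$, and Toh\v{a}neanu \cite[Theorem 3.1]{To} showed that $I_a=\m^a$ for $1\leq a\leq d$. Garrousian and Toh\v{a}neanu then introduced the Fitting module of a linear code, and proved in \cite[Theorem 2.1]{GaTo} that
\begin{equation}\label{eq:GT}
d=\alpha(\m\fitt(\C))-1.
\end{equation}
They also identified $\fitt(\C)\otimes_R\K$ with the space of products of linear forms studied in \cite{OrTe,Be}, and they found a deletion-restriction sequence for the Fitting modules of MDS codes.

Much more is now known about the ideals $I_a$ of a linear code. Anzis, Garrousian and Toh\v{a}neanu \cite{AnGaTo} showed that their heights give the generalized Hamming weights, and that their degrees are determined by the Tutte polynomial. Burity, Toh\v{a}neanu and Xie \cite[Theorem 2.2]{BuToXi} found a primary decomposition of $I_a$ and proved that it has a linear resolution. Over $\mathbb C$, the graded pieces of $I_a$ also occur in the inverse systems of Ardila and Postnikov \cite[Section 4]{ArPo}, who computed Hilbert series and vector space bases. To our knowledge, the $R$-module $\fitt(\C)$ has not been described, even for linear codes.

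\medskip

In Section 2 we describe it for every additive code (Theorem \ref{thm:main}). It is a direct sum of shifted products of linear ideals, each taken in the coordinate ring of a shortened subcode. The shifts are given by K\'alm\'an's exterior polynomial \cite{Ka}. One consequence is Theorem \ref{thm:alpha}: if $\D\subsetneq\E\subseteq\C$ are subcodes defined by the linear ideals $\q\supsetneq\z$, then
$$\min\{wt(c)\mid c\in\E\setminus\D\}=\alpha\left(\frac{\q\fitt(\C)}{\z\fitt(\C)}\right)-1.$$
Formula \eqref{eq:GT} is the case where $\C$ is linear, $\D=0$ and $\E=\C$. For linear codes all the summands are cyclic. We give their generators, and we show that the deletion-restriction sequence is split exact, with no MDS hypothesis (Theorem \ref{thm:linear}).

In Section 3 we apply these results to generalized Hamming weights and to quantum stabilizer codes, and we recover the nonzero spaces $V_i$ from $\fitt(\C)$. The last subsection concerns matrix blocks with the sum-rank metric, over an algebraically closed field. There \eqref{eq:GT} holds for all codes exactly when every block has at most two rows or at most two columns, while the version relative to a subcode holds for all codes only in the additive case (Theorem \ref{thm:sumrank}).

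\medskip

Several ideas come from earlier work. Decompositions indexed by flats are familiar for spaces of rational functions and of products of linear forms \cite{BrVe,Be}. Lemma \ref{lem:primary} is an auxiliary extension of the primary decomposition in \cite{BuToXi}, and its proof is modeled on the treatment of products of linear ideals by Conca and Herzog \cite{CoHe}. The count of multiplicities follows the deletion-contraction pattern of \cite{ArPo,Be}. For standard commutative algebra we refer to \cite{Ei}.

\section{The Fitting module of an additive code}

For $S\subseteq[n]:=\{1,\ldots,n\}$, put
$$\p_S:=\sum_{i\in S}P_i,\qquad P_S:=\prod_{i\in S}P_i,\qquad \rho(S):=\dim_\K\sum_{i\in S}V_i,$$
with $\p_\emptyset=0$ and $P_\emptyset=R$. The {\em closure} of $S$ is $\{i\mid V_i\subseteq\p_S\}$, and a {\em flat} is a set equal to its closure. For example, the set of blocks on which a codeword or a subcode vanishes is a flat. For a flat $X$, the linear prime $\p_X$ defines the subcode $\C_X$ of words that vanish on the blocks in $X$. Let
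$$Q_X:=\frac{P_{[n]\setminus X}+\p_X}{\p_X}.$$
This is a product of nonzero ideals of the domain $R/\p_X$. So it is nonzero and indecomposable, its annihilator is $\p_X$, and it is generated in degree $n-|X|$.

Write $b(S):=\sum_{i\in S}b_i$. The {\em bases} of $X$, in the sense of polymatroids, form the set
$$B(X):=\{b\in\N^X\mid b(S)\leq\rho(S)\mbox{ for all }S\subseteq X,\mbox{ and }b(X)=\rho(X)\},$$
where $0\in\N$. With $e_i$ denoting the unit vectors, for $b\in B(X)$ let
$$\epsilon(b):=|\{i\in X\mid b+e_i-e_j\in B(X)\mbox{ for some }j\in X\mbox{ with }j<i\}|.$$
The polynomial $\sum_{b\in B(X)}t^{\epsilon(b)}$ is the {\em exterior polynomial} of \cite{Ka}. We will only need its definition.

\begin{thm}\label{thm:main} Let $\C$ be an additive code over any field. There is an isomorphism of graded $R$-modules
$$\fitt(\C)\simeq\bigoplus_{X\ {\rm flat}}\ \bigoplus_{b\in B(X)}Q_X(-\epsilon(b)),$$
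under which $I_a/I_{a+1}$ corresponds to the summands with $n-|X|+\epsilon(b)=a$. Every flat has exactly one basis $b$ with $\epsilon(b)=0$.
\end{thm}

The proof occupies the next two subsections. First we deduce the extension of \eqref{eq:GT}. By {\em the ideal of a subcode} we mean the ideal generated by the linear forms that vanish on it.

\begin{thm}\label{thm:alpha} Let $\C$ be an additive code over any field, and let $\D\subsetneq\E\subseteq\C$ be subcodes, with ideals $\q$ and $\z$ respectively. Then
$$\min\{wt(c)\mid c\in\E\setminus\D\}=\alpha\left(\frac{\q\fitt(\C)}{\z\fitt(\C)}\right)-1.$$
In particular,
\begin{equation}\label{eq:relative}
\min\{wt(c)\mid c\in\C\setminus\D\}=\alpha(\q\fitt(\C))-1,
\end{equation}
and $d=\alpha(\m\fitt(\C))-1$.
\end{thm}
\begin{proof} By Theorem \ref{thm:main}, the quotient in the statement is the direct sum of the modules $(\q Q_X/\z Q_X)(-\epsilon(b))$. We claim that
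$$\q Q_X=\z Q_X\quad\Longleftrightarrow\quad\q\subseteq\z+\p_X.$$
The implication from right to left is clear. Suppose that $\q Q_X=\z Q_X$, and that $\q$ is not contained in the prime $\p:=\z+\p_X$. Then $(Q_X)_\p=\z(Q_X)_\p$, so $(Q_X)_\p=0$ by Nakayama's Lemma. This is impossible for a nonzero ideal of the domain $R/\p_X$, and the claim follows.

The module $\q Q_X/\z Q_X$ is generated in degree $n-|X|+1$, and each flat has a basis with $\epsilon(b)=0$. Therefore
\begin{equation}\label{eq:flats}
\alpha\left(\frac{\q\fitt(\C)}{\z\fitt(\C)}\right)-1=\min\{n-|X|\ \mid X\mbox{ a flat},\ \q\not\subseteq\z+\p_X\}.
\end{equation}
By linear algebra, $\q\not\subseteq\z+\p_X$ means that $\C_X$ contains a word of $\E\setminus\D$. Such a word has weight at most $n-|X|$. Conversely, any $c\in\E\setminus\D$ lies in $\C_X$ for the flat $X$ of its zero blocks, and then $wt(c)=n-|X|$. So the two minima agree.
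\end{proof}

\subsection{Splitting along the flats}

For the inductions we allow any collection $\Sigma=(V_1,\ldots,V_n)$ of subspaces of $R_1$, with $n,k\geq0$. The $V_i$ may be zero, and they need not span $R_1$. All the definitions above still make sense. We write $F_a:=I_a/I_{a+1}$ and $\fitt(\Sigma):=\bigoplus_aF_a$. A power of an ideal with exponent $\leq0$ is understood to be the whole ring.

In the next lemma, part (1) is in \cite[Theorem 2.2]{BuToXi} when all $\dim V_i=1$, and it is \cite[Lemma 3.2]{CoHe} when $a=n$.

\begin{lem}\label{lem:primary} For every collection $\Sigma$ and every integer $a$:
\begin{enumerate}
\item $I_a=\bigcap_{S\subseteq[n]}\p_S^{\,a-n+|S|}$.
\item $H^0_\m(R/I_a)$ vanishes in all degrees $\geq a$. Hence $H^0_\m(F_a)$ is concentrated in degree $a$.
\end{enumerate}
\end{lem}
\begin{proof} (1) A set of size $a$ meets $S$ in at least $a-n+|S|$ elements, which gives the inclusion $\subseteq$. For the converse we extend scalars so that $\K$ is infinite, and we use induction on $n+k$. The cases $a\leq0$, $n=0$ and $k=0$ are trivial. If $\p_{[n]}\neq\m$, then all the ideals are extended from a polynomial subring in fewer variables, and the induction hypothesis applies. So assume $\p_{[n]}=\m$.

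Let $f$ be a nonzero form in the intersection. Taking $S=[n]$ shows that $\deg f\geq a$. Choose a linear form $z$ that lies in none of the ideals $\p_S\neq\m$. By the induction hypothesis in $R/\langle z\rangle$,
$$f=g+zh,\quad\mbox{with }g\in I_a\mbox{ and }h\in R_{\deg f-1}.$$
Then $zh$ also lies in the intersection.

We claim that $h\in\p_S^{\,a-n+|S|}$ for every $S\neq[n]$. If $\p_S\neq\m$, this holds because the positive powers of $\p_S$ are $\p_S$-primary and $z\notin\p_S$. If $\p_S=\m$, it holds because $a-n+|S|\leq a-1\leq\deg f-1$.

Now fix $i\in[n]$. Since $a-n+|S|=(a-1)-(n-1)+|S|$, the induction hypothesis shows that $h$ lies in the ideal $I_{a-1}$ of the collection with $V_i$ removed. Hence $P_ih\subseteq I_a$. Summing over $i$ gives $\m h\subseteq I_a$, and so $f\in I_a$.

(2) Let $f$ be a form of degree $\geq a$ in the saturation of $I_a$. It lies in the components in (1) with $\p_S\neq\m$, because they are saturated. It lies in the other components by its degree. So $f\in I_a$. For the last assertion, $F_a$ is a submodule of $R/I_{a+1}$ that vanishes in degrees $<a$.
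\end{proof}

For a flat $X$, let $R_X\subseteq R$ be the polynomial subring generated by $\sum_{i\in X}V_i$, and let $\m_X$ be its irrelevant ideal. Let $I_{X,u}\subseteq R_X$ be the ideals of the collection $(V_i)_{i\in X}$, and put
$$W_{X,u}:=H^0_{\m_X}(I_{X,u}/I_{X,u+1}).$$
By Lemma \ref{lem:primary}(2), $W_{X,u}$ is concentrated in degree $u$, so it is killed by $\m_X$. It is zero for $u<0$, and $W_{X,0}=R_X/\m_X=\K$.

\begin{prop}\label{prop:split} For every collection $\Sigma$ and every $0\leq a\leq n$, there is an isomorphism of graded $R$-modules
$$F_a\simeq\bigoplus_{X\ {\rm flat}}W_{X,\,a-n+|X|}\otimes_\K Q_X.$$
\end{prop}
\begin{proof} Put $u_X:=a-n+|X|$. Only the flats with $u_X\geq0$ contribute. We first construct a map to the summand of such a flat $X$, writing $u=u_X$.

The module $I_{X,u}/I_{X,u+1}$ is generated in degree $u$. Choose a linear projection of its degree $u$ part onto $W_{X,u}$, and extend it by zero in higher degrees. This gives an $R_X$-linear map
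$$\sigma_X:I_{X,u}/I_{X,u+1}\longrightarrow W_{X,u}$$
which is the identity on $W_{X,u}$. Choose complementary variables, so that $R=R_X\otimes_\K T_X$ with $T_X\simeq R/\p_X$ a polynomial ring. Then $\sigma_X\otimes 1$ induces a graded $R$-linear map
$$I_{X,u}R=I_{X,u}\otimes_\K T_X\longrightarrow W_{X,u}\otimes_\K R/\p_X,$$
which vanishes on $I_{X,u+1}R$.

A subset of $[n]$ of size $a$ either contains $[n]\setminus X$ and meets $X$ in exactly $u$ elements, or meets $X$ in more than $u$ elements. A subset of size $a+1$ always meets $X$ in more than $u$ elements. Thus
$$I_{X,u}P_{[n]\setminus X}\subseteq I_a\subseteq I_{X,u}P_{[n]\setminus X}+I_{X,u+1}R,\qquad I_{a+1}\subseteq I_{X,u+1}R.$$
Restricting the map above to $I_a$, we therefore obtain
$$\pi_X:F_a\longrightarrow W_{X,u}\otimes_\K Q_X,$$
with $\pi_X([fg])=\sigma_X([f])\otimes\bar g$ for $f\in I_{X,u}$ and $g\in P_{[n]\setminus X}$. We show that $\pi:=(\pi_X)_X$ is bijective.

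\medskip

{\em Injectivity.} Let $f\in I_a\setminus I_{a+1}$. By Lemma \ref{lem:primary}(1), $f\notin\p_S^{\,a+1-n+|S|}$ for some $S$. Replacing $S$ by its closure keeps $\p_S$ and does not decrease the exponent. So there is a flat $X$ with $f\notin\p_X^{\,u_X+1}$. Choose $X$ minimal with this property. Necessarily $u:=u_X\geq0$.

Write $f=\sum_\mu f_\mu\mu$, where $\mu$ runs over the monomials of $T_X$ and $f_\mu\in I_{X,u}$. If $S\subseteq X$ and $\p_S\neq\p_X$, then the closure of $S$ is a flat strictly contained in $X$. By minimality, $f\in\p_S^{\,a+1-n+|S|}$. Equivalently,
$$f_\mu\in(\p_S\cap R_X)^{(u+1)-|X|+|S|}\quad\mbox{for all }\mu.$$
Apply Lemma \ref{lem:primary}(1) to $I_{X,u+1}\subseteq R_X$. Each $f_\mu$ lies in all the components with $\p_S\neq\p_X$, and the remaining components contain $\m_X^{u+1}$. Hence $\m_X^{u+1}f_\mu\subseteq I_{X,u+1}$, that is, $[f_\mu]\in W_{X,u}$. It follows that
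$$\pi_X([f])=\sum_\mu[f_\mu]\otimes\bar\mu.$$
Since $f\notin\p_X^{u+1}$, some $f_\mu$ lies outside $\m_X^{u+1}$, and hence outside $I_{X,u+1}$. So $\pi_X([f])\neq0$.

\medskip

{\em Surjectivity.} Let $X$ be a flat with $u=u_X\geq0$. Take $f\in I_{X,u}$ with $[f]\in W_{X,u}$, and take $g\in P_{[n]\setminus X}$. Then $\pi_X([fg])=[f]\otimes\bar g$, and these tensors span the summand of $X$. Moreover,
$$\p_X\,fg\subseteq I_{X,u+1}P_{[n]\setminus X}\subseteq I_{a+1},$$
so $\p_X$ kills $[fg]\in F_a$. If $Y$ is a flat that does not contain $X$, then $\p_X\not\subseteq\p_Y$. The summand of $Y$ is torsion-free over $R/\p_Y$, so $\pi_Y([fg])=0$.

Thus $\pi([fg])$ differs from $[f]\otimes\bar g$ by terms in the summands of flats strictly containing $X$. By descending induction on $|X|$, the image of $\pi$ contains every summand.
\end{proof}

\subsection{Deletion-restriction}

It remains to compute $\dim_\K W_{X,u}$. Suppose $V_n\neq0$. Call $\ell\in V_n$ {\em admissible} if $\ell\notin\p_S$ whenever $V_n\not\subseteq\p_S$. An admissible form is nonzero, and one exists if $\K$ is infinite or if $\dim V_n=1$.

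The {\em deletion} is the collection $\Sigma':=(V_1,\ldots,V_{n-1})$ in $R$. The {\em restriction} $\Sigma''$ is the collection of the images of $V_1,\ldots,V_n$ in $R'':=R/\langle\ell\rangle$. Note that $\Sigma''$ keeps its last member $V_n/\K\ell$. Objects attached to $\Sigma'$ and $\Sigma''$ carry one and two primes respectively.

The following lemma uses the Snake Lemma argument of \cite[Theorem 2.5]{GaTo}. For linear codes, the colon formula in its proof is due to \cite{BuToXi}.

\begin{lem}\label{lem:delres} If $\ell$ is admissible, then for every $a$ there is an exact sequence of graded $R$-modules
$$0\longrightarrow F'_{a-1}(-1)\stackrel{\cdot\ell}{\longrightarrow}F_a\longrightarrow F''_a\longrightarrow0.$$
\end{lem}
\begin{proof} We claim that $I_a:\ell=I'_{a-1}$. Clearly $\ell I'_{a-1}\subseteq I_a$. Conversely, let $\ell f\in I_a$, let $S\subseteq[n-1]$, and put $s:=a-n+|S|$. If $V_n\not\subseteq\p_S$, then $\ell\notin\p_S$ and $\ell f\in\p_S^s$, so $f\in\p_S^s$. If $V_n\subseteq\p_S$, then $\ell f\in\p_{S\cup\{n\}}^{s+1}=\p_S^{s+1}$, so again $f\in\p_S^s$. Lemma \ref{lem:primary}(1) for $\Sigma'$ now gives $f\in I'_{a-1}$.

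Hence, for every $a$, the sequence
$$0\longrightarrow(R/I'_{a-1})(-1)\stackrel{\cdot\ell}{\longrightarrow}R/I_a\longrightarrow R''/I''_a\longrightarrow0$$
is exact. The sequence for $a+1$ maps onto the sequence for $a$, and the kernels form the required exact sequence.
\end{proof}

Let $B(\Sigma)$ be the set of $b\in\N^n$ with $b([n])=k$ and $b(S)\leq\rho(S)$ for all $S$. It equals $B([n])$ if the $V_i$ span $R_1$, and it is empty otherwise.

\begin{prop}\label{prop:mult} For every collection $\Sigma$,
$$\sum_a\dim_\K H^0_\m(F_a)\,t^a=\sum_{b\in B(\Sigma)}t^{\epsilon(b)}.$$
\end{prop}
\begin{proof} Denote the left side by $w(\Sigma)$ and the right side by $E(\Sigma)$. Neither changes under field extension, so assume that $\K$ is infinite. We use induction on $n+k$.

If the $V_i$ do not span $R_1$, then a linear form outside their span is a nonzerodivisor on each $F_a$, and both sides are $0$. So assume that they span. If $n=0$, then $k=0$ and both sides are $1$. If $V_n=0$, then removing it changes neither side. In the remaining case, choose an admissible $\ell\in V_n$. It suffices to prove
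$$w(\Sigma)=t\,w(\Sigma')+w(\Sigma'')\quad\mbox{and}\quad E(\Sigma)=t\,E(\Sigma')+E(\Sigma'').$$

By Lemma \ref{lem:delres}, there is an exact sequence
$$0\to H^0_\m(F'_{a-1})_{a-1}\to H^0_\m(F_a)_a\to H^0_\m(F''_a)_a\to H^1_\m(F'_{a-1})_{a-1}.$$
In view of Lemma \ref{lem:primary}(2), the first recursion follows if the last term is zero. By Proposition \ref{prop:split} for $\Sigma'$, that term is a direct sum of spaces $H^1_\m(Q'_X)_s$, where $X$ is a flat of $\Sigma'$ and $s=n-1-|X|\geq0$. With $T:=R/\p_X$, consider the exact sequence
$$H^0_\m(T/Q'_X)_s\longrightarrow H^1_\m(Q'_X)_s\longrightarrow H^1_\m(T)_s.$$
The ideal $Q'_X$ is the ideal $I_s$ of a collection of $s$ subspaces of $T_1$, so the left term vanishes by Lemma \ref{lem:primary}(2). The right term vanishes because $T$ is a polynomial ring and $s\geq0$. This proves the first recursion.

\medskip

For the second one, we split $B(\Sigma)$ according to whether $b_n\geq1$ or $b_n=0$. Since $\ell$ is admissible,
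$$\rho''(S)=\min\{\rho(S),\ \rho(S\cup\{n\})-1\}\quad\mbox{for all }S\subseteq[n].$$
Hence a vector $b''\in\N^n$ lies in $B(\Sigma'')$ if and only if $b''+e_n\in B(\Sigma)$. Adding $e_i-e_j$ with $j<i$ never decreases the last coordinate, so this correspondence preserves $\epsilon$. The bases with $b_n\geq1$ therefore contribute $E(\Sigma'')$.

The bases with $b_n=0$ are the vectors $b=(b',0)$ with $b'\in B(\Sigma')$. An index $i<n$ is counted in $\epsilon(b)$ exactly when it is counted in $\epsilon(b')$. We show that the index $n$ is always counted. Call $S$ {\em tight} if $b(S)=\rho(S)$. The set $[n]$ is tight, and tight sets are closed under intersection because $\rho$ is submodular. Let $S_0$ be the smallest tight set containing $n$. Since $b(S_0)=\rho(S_0)\geq\dim V_n>0$, there is $j\in S_0$ with $b_j>0$, and necessarily $j<n$. No set that contains $n$ and omits $j$ is tight, so $b+e_n-e_j\in B(\Sigma)$. Thus $\epsilon(b)=\epsilon(b')+1$, and these bases contribute $t\,E(\Sigma')$.
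\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}] Proposition \ref{prop:mult}, applied to the collection $(V_i)_{i\in X}$ in $R_X$, gives
$$\dim_\K W_{X,u}=|\{b\in B(X)\mid\epsilon(b)=u\}|.$$
Since $W_{X,u}$ is concentrated in degree $u$, the module $W_{X,u}\otimes_\K Q_X$ is the direct sum of this many copies of $Q_X(-u)$. Now sum the isomorphisms of Proposition \ref{prop:split} over $a$. The last assertion of the theorem follows from $W_{X,0}=\K$.
\end{proof}

\subsubsection{Linear codes} Suppose that $V_i=\K\ell_i$ for all $i$. Then $Q_X\simeq(R/\p_X)(-(n-|X|))$, and the pairs $(X,b)$ correspond to the independent sets $J$ of the matroid of $\ell_1,\ldots,\ell_n$. In this case one can write down generators for the summands. For an independent set $J$, let
$$N(J):=\{i\in[n]\mid\ell_i\notin{\rm Span}_\K\{\ell_j\mid j\in J,\ j\geq i\}\},\qquad \ell_{N(J)}:=\prod_{i\in N(J)}\ell_i.$$
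Products of this kind, defined by external activity, are known as vector space bases \cite{ArPo,Be}. The next result shows that in $\fitt(\C)$ they satisfy only the evident $R$-linear relations.

\begin{thm}\label{thm:linear} Let $\Sigma=(\K\ell_1,\ldots,\K\ell_n)$, over any field.
\begin{enumerate}
\item The map
$$\theta:\bigoplus_{J\ {\rm independent}}(R/\p_J)(-|N(J)|)\longrightarrow\fitt(\Sigma),$$
which sends the generator indexed by $J$ to $[\ell_{N(J)}]\in F_{|N(J)|}$, is an isomorphism.
\item If $\ell_n\neq0$, then the sequence of graded $R$-modules
$$0\longrightarrow\fitt(\Sigma')(-1)\stackrel{\cdot\ell_n}{\longrightarrow}\fitt(\Sigma)\longrightarrow\fitt(\Sigma'')\longrightarrow0$$
is split exact.
\end{enumerate}
\end{thm}
\begin{proof} If $j\in J$, then $j\notin N(J)$, so $\ell_j\ell_{N(J)}\in I_{|N(J)|+1}$. Hence $\theta$ is well defined. Denote its source by $M(\Sigma)$.

We use induction on $n$. For $n=0$ both modules are $R$. If $\ell_n=0$, then removing it changes neither module, nor $\theta$. So let $\ell_n\neq0$. This form is admissible, and the sequence in (2) is exact by Lemma \ref{lem:delres}. The last member of $\Sigma''$ is zero, and we discard it.

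The independent sets $J$ with $n\notin J$ are those of $\Sigma'$, and for them $N(J)=N'(J)\cup\{n\}$. The independent sets with $n\in J$ are the sets $J''\cup\{n\}$ with $J''$ independent for $\Sigma''$. For them $N(J)=N''(J'')$ and $R/\p_J=R''/\p''_{J''}$. So $M(\Sigma)=M(\Sigma')(-1)\oplus M(\Sigma'')$, and we have a commutative diagram with exact rows
$$\begin{array}{ccccccccc}
0&\longrightarrow&M(\Sigma')(-1)&\longrightarrow&M(\Sigma)&\longrightarrow&M(\Sigma'')&\longrightarrow&0\\
&&\downarrow{\scriptstyle\theta'}&&\downarrow{\scriptstyle\theta}&&\downarrow{\scriptstyle\theta''}&&\\
0&\longrightarrow&\fitt(\Sigma')(-1)&\longrightarrow&\fitt(\Sigma)&\longrightarrow&\fitt(\Sigma'')&\longrightarrow&0.
\end{array}$$
The outer maps are isomorphisms by induction, hence so is $\theta$. The top row splits, hence so does the bottom row.
\end{proof}

Part (2) strengthens \cite[Theorem 2.5]{GaTo}, which gives exactness for MDS codes.

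\begin{exm} Let $\C$ be the $[6,3,3]$-linear code given by $x,y,z,x-y,x-z,y-z$. It has four flats of rank two and size three, with primes $\mathfrak a_1,\ldots,\mathfrak a_4$, and three flats of rank two and size two, with primes $\mathfrak b_1,\mathfrak b_2,\mathfrak b_3$. The exterior polynomial is $1+3t+6t^2+6t^3$ for $[6]$, it is $1+2t$ for the flats of size three, and it is $1$ for the other flats. So $F_0=\K$, $F_1\simeq\K(-1)^3$, $F_2\simeq\K(-2)^6$, and
\begin{align*}
F_3&\simeq\K(-3)^6\oplus\bigoplus_{i=1}^4(R/\mathfrak a_i)(-3),&
F_4&\simeq\bigoplus_{i=1}^4(R/\mathfrak a_i)(-4)^2\oplus\bigoplus_{i=1}^3(R/\mathfrak b_i)(-4),\\
F_5&\simeq\bigoplus_{i=1}^6(R/\langle\ell_i\rangle)(-5),&
F_6&\simeq R(-6).
\end{align*}
Formula \eqref{eq:GT} records that the first summands of positive dimension occur in $F_3$.
\end{exm}

\section{Further connections}

\subsection{Generalized Hamming weights}

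Let $\C$ be an additive code, and let $\D\subsetneq\C$ be a subcode with ideal $\q$. The {\em support} of a subcode is the set of blocks on which it does not vanish. For $1\leq r\leq k-\dim\D$, the {\em relative generalized Hamming weight} $d_r(\C,\D)$ is the least size of the support of an $r$-dimensional subcode $\mathcal U\subseteq\C$ with $\mathcal U\cap\D=0$; see \cite{LMVC}. For $\D=0$ these are the generalized Hamming weights of Wei \cite{We}, which for linear codes were expressed through heights in \cite[Proposition 2.2]{AnGaTo}.

\begin{cor}\label{cor:ghw} For any linear forms $z_1,\ldots,z_{r-1}\in\q$,
$$d_r(\C,\D)\geq\alpha\left(\frac{\q\fitt(\C)}{\langle z_1,\ldots,z_{r-1}\rangle\fitt(\C)}\right)-1.$$
Equality holds if $\K$ is infinite and the $z_i$ are general. The left side does not change under field extension.
\end{cor}
\begin{proof} For a flat $X$, let $r_X:=\dim\C_X-\dim(\C_X\cap\D)$. This is the dimension of the image of $\q_1$ in $R/\p_X$. The subcode $\C_X$ contains an $r$-dimensional subcode meeting $\D$ trivially if and only if $r_X\geq r$. Since the complement of a support is a flat,
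$$d_r(\C,\D)=\min\{n-|X|\ \mid X\mbox{ a flat},\ r_X\geq r\}.$$
This expression does not change under field extension.

Let $\z:=\langle z_1,\ldots,z_{r-1}\rangle$, which is properly contained in $\q$. If $r_X\geq r$, then $\q\not\subseteq\z+\p_X$. If $r_X<r$ and the $z_i$ are general, then their images span the image of $\q_1$, so $\q\subseteq\z+\p_X$. As there are finitely many flats, both the inequality and the equality follow from \eqref{eq:flats}.
\end{proof}

\subsection{Stabilizer codes}

By \cite{CRSS}, a binary quantum stabilizer code is given by an additive code $\D\subseteq\mathbb F_4^n=(\mathbb F_2^2)^n$ contained in its trace dual $\C$. When $\D\neq\C$, its distance is the least weight of a word in $\C\setminus\D$. By \eqref{eq:relative} with $\K=\mathbb F_2$, this distance equals $\alpha(\q\fitt(\C))-1$, where $\q$ is the ideal of $\D$.

\begin{exm} For the five-qubit code, $\C$ is the $[5,3,3]$ Hamming code over $\mathbb F_4$. Over $\mathbb F_2$ it has $k=6$ and $\rho(S)=2\min\{|S|,3\}$. The proper flats are the sets of size at most two, and each has a single basis. The bases of $[5]$ are the $45$ vectors in $\{0,1,2\}^5$ with sum $6$. An index $i$ is counted in $\epsilon(b)$ when $b_i<2$ and some earlier coordinate is positive. This gives the exterior polynomial $1+6t+21t^2+16t^3+t^4$. So $F_0,F_1,F_2$ are killed by $\m$, and
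$$F_3\simeq\K(-3)^{16}\oplus\bigoplus_{|X|=2}Q_X,\qquad F_4\simeq\K(-4)\oplus\bigoplus_{i=1}^5Q_{\{i\}},\qquad F_5=P_1\cdots P_5.$$
For $|X|=2$, the module $Q_X$ is the cube of the irrelevant ideal of a polynomial ring in two variables. In particular, the summands for an additive code need not be cyclic. The nonzero words of $\D$ have weight $4$, so $\q$ does not kill these ten summands, and $\alpha(\q\fitt(\C))-1=3$.
\end{exm}

\subsection{Recovering the code}

\begin{cor} If no block $G_i$ is zero, then the isomorphism class of the graded $R$-module $\fitt(\C)$ determines the list $V_1,\ldots,V_n$ up to order.
\end{cor}
\begin{proof} By the Krull--Schmidt theorem for finitely generated graded modules, $\fitt(\C)$ determines the summands in Theorem \ref{thm:main}. Their annihilators are the primes $\p_X$, and the least $\alpha$-invariant of a summand with annihilator $\p_X$ is $n-|X|$. The empty set is a flat, so we recover $n$, and then every $|X|$. Each $P_i$ equals $\p_Y$ for a unique flat $Y$, and
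$$|X|=\sum_{Y\ {\rm flat},\ \p_Y\subseteq\p_X}|\{i\mid P_i=\p_Y\}|.$$
M\"obius inversion gives the number of times each $\p_Y$ occurs among the $P_i$.
\end{proof}

\subsection{The sum-rank metric}

Fitting ideals are defined for any matrix, so it is natural to ask whether the blocks may have more than one row. In this subsection $\K$ is algebraically closed. Let
$$\mathbb A:=\K^{h_1\times m_1}\oplus\cdots\oplus\K^{h_n\times m_n}.$$
After transposing some blocks, we may assume $1\leq h_i\leq m_i$. The weight of an element of $\mathbb A$ is the sum of the ranks of its blocks. A $k$-dimensional subspace $\C\subseteq\mathbb A$ is described by a block diagonal matrix $\phi$ of linear forms in $R$, with $wt(c)={\rm rank}\,\phi(c)$. Let $I_a(\phi)$ be the ideal of its $a\times a$ minors, and put $\fitt(\C):=\bigoplus_{a\geq0}I_a(\phi)/I_{a+1}(\phi)$. Additive codes are the case $h_1=\cdots=h_n=1$.

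\begin{thm}\label{thm:sumrank} Let $\K$ be algebraically closed.
\begin{enumerate}
\item Formula \eqref{eq:GT} holds for all nonzero codes $\C\subseteq\mathbb A$ if and only if $h_i\leq2$ for all $i$.
\item Formula \eqref{eq:relative} holds for all pairs $\D\subsetneq\C\subseteq\mathbb A$ if and only if $h_i=1$ for all $i$.
\end{enumerate}
\end{thm}
\begin{proof} (1) Suppose that all $h_i\leq2$. Let $Y_i$ be an $h_i\times m_i$ matrix of variables, let $\mathbb S:=\K[Y_1]\otimes\cdots\otimes\K[Y_n]$, and let $\mathcal I_a\subseteq\mathbb S$ be the ideal of $a\times a$ minors of $diag(Y_1,\ldots,Y_n)$. Then
$$\mathcal I_a=\sum_{a_1+\cdots+a_n=a}I_{a_1}(Y_1)\otimes\cdots\otimes I_{a_n}(Y_n).$$
This is a tensor product of finite filtrations over a field, so
$$\mathcal I_a/\mathcal I_{a+1}\simeq\bigoplus_{a_1+\cdots+a_n=a}\ \bigotimes_{i=1}^nI_{a_i}(Y_i)/I_{a_i+1}(Y_i).$$
For $0\leq j\leq h_i$, the ideal $I_j(Y_i)$ is the unit ideal, the irrelevant ideal, or the ideal of maximal minors. By the Koszul and Eagon--Northcott complexes, it has regularity $j$. Hence $I_j(Y_i)/I_{j+1}(Y_i)$ has regularity at most $j$. Regularity is additive under tensor products over $\K$, so $\reg(\mathcal I_a/\mathcal I_{a+1})\leq a$. Therefore $\reg(\mathbb S/\mathcal I_a)\leq a-1$ for $a\geq1$.

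Let $L\subseteq\mathbb S$ be the linear ideal of $\C$, so that $R=\mathbb S/L$ and $I_a(\phi)=\mathcal I_aR$. Let $1\leq a\leq d$ and $M:=\mathbb S/\mathcal I_a$. By the Nullstellensatz, $M/LM=R/I_a(\phi)$ has finite length. Hence no associated prime of $M$ other than the irrelevant ideal contains $L$. For a general $z\in L_1$, the module $0:_Mz$ then has finite length, and so $\reg(M/zM)\leq\reg M$ by \cite[Proposition 20.20]{Ei}. Repeating this along a general basis of $L_1$ gives $\reg(R/I_a(\phi))\leq a-1$. As $R/I_a(\phi)$ has finite length, it vanishes in degrees $\geq a$. So $I_a(\phi)=\m^a$.

It follows that $\m$ kills $I_a(\phi)/I_{a+1}(\phi)$ for $a<d$. For $a\geq d$, the module $\m I_a(\phi)/I_{a+1}(\phi)$ is generated in degree $a+1$. For $a=d$ it equals $\m^{d+1}/I_{d+1}(\phi)$, which is nonzero because $I_{d+1}(\phi)$ vanishes at a word of weight $d$. This proves \eqref{eq:GT}.

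Conversely, suppose that some $h_i\geq3$. The $3\times3$ matrices of rank one form a variety of dimension $4$ in $\mathbb P^8$, and a general $\mathbb P^3$ misses it. So a $3\times3$ corner of the $i$-th block contains a code with $k=4$ and $d\geq2$. Here $I_1(\phi)=\m$, while $I_2(\phi)$ is generated by nine quadrics and $\dim R_2=10$. Hence $\m I_1(\phi)\neq I_2(\phi)$, and $\alpha(\m\fitt(\C))-1=1<d$.

\medskip

(2) If all $h_i=1$, this is Theorem \ref{thm:alpha}. If some $h_i\geq2$, place the matrix
$$\left[\begin{array}{cc}x_1&x_2\\0&x_1\end{array}\right]$$
in a corner of the $i$-th block, with zeros everywhere else, and let $\q=\langle x_1\rangle$. Every word of $\C\setminus\D$ has weight $2$. However, $x_1x_2$ lies in $\q I_1(\phi)$ and not in $I_2(\phi)=\langle x_1^2\rangle$. So $\alpha(\q\fitt(\C))-1\leq1$, and \eqref{eq:relative} fails.
\end{proof}

\end{document}
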